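# One Proof for the Multistar Facets of the Capacitated Tree and Routing Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Araque, Hall and Magnanti gave conditions under which large and small multistar inequalities define facets of the capacitated forest, tree and path-partitioning polytopes, and under which intermediate multistars define facets of the last of these. We obtain all of these results, for unit demands, capacity $K\ge3$ and the original size conditions, from one short argument. Each inequality corresponds to a chord of a concave function, which gives validity. The solutions at the two ends of the chord, together with symmetry, give the facet property. We also prove their ladybug and simple clique cluster results for $K\ge3$, again under the original size conditions.

## 1 Introduction

The capacitated minimal spanning tree problem asks for a cheapest tree in which every branch at the root has at most $K$ nodes. The identical customer vehicle routing problem asks for a cheapest set of routes with at most $K$ customers each. Araque, Hall and Magnanti [1990], cited below as AHM, found three principal families of facets for the associated polytopes: multistars, ladybugs and clique clusters.

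We take their main theorem to be the multistar theorem, on which their ladybug results also rest. They state it as five results, Propositions 5.1–5.5, and give five facet proofs. These proofs distinguish forests from paths, split according to residues modulo $K$ or $K-1$, and use separate collections of solutions described in figures and tables.

Later work has clarified why the inequalities are valid. Gouveia [1995] obtained multistar inequalities by projecting a flow formulation; see also Letchford and Salazar-González [2006]. The closest work to ours is that of Letchford, Eglese and Lysgaard [2002], who unified the validity proofs for multistars and partial multistars. The idea of reading multistars off a polygon in the plane is theirs, and our validity argument is a version of it. We know of no earlier unified proof of the facet statements.

Our contribution is such a proof. It treats forests and paths at once, and it needs only two solutions and small modifications of them. The five original propositions then follow by substituting parameters. We use the elementary edge exchanges that AHM also use, but we assume none of their results.

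Section 2 fixes notation and transfers facets from forests to trees. Section 3 proves the multistar theorem. To cover the other two principal families, Sections 4 and 5 treat ladybugs and simple clique clusters. Those two sections condense constructions of AHM and claim no new idea. We do not revisit their packing, partial multistar or augmented clique cluster inequalities.

## 2 Preliminary Results

### 2.1 The Three Polytopes

Throughout, $K\ge3$ and $(V,E)$ is a complete graph. We write $E(A)$ for the edges inside $A$, $E(A,B)$ for the edges between disjoint sets $A$ and $B$, and $X(D)=\sum_{e\in D}x_e$. We identify edge sets with their incidence vectors.

- $F$ is the convex hull of the forests on $V$ whose trees have at most $K$ nodes.
- $PP$ is the convex hull of those forests of this kind whose trees are paths. It is the routing polytope with the depot edges eliminated.
- $T$ is the convex hull of the spanning trees on $V\cup\{0\}$ that leave a forest of $F$ when the root $0$ is deleted.

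We call these forests and trees *solutions*. Both $F$ and $PP$ contain the origin and the unit vectors, so they have full dimension.

### 2.2 Exchanges and Symmetry

Fix a valid inequality $\mathbf a\mathbf x\le a_0$ with $\mathbf a\neq\mathbf 0$, and suppose that some solution is *tight*, meaning that it attains equality. Call a vector $\boldsymbol\alpha$ *level* if $\boldsymbol\alpha\mathbf x$ has the same value on all tight solutions. For $F$ and $PP$, the inequality defines a facet exactly when every level vector is a multiple of $\mathbf a$.

Let $\boldsymbol\alpha$ be level. If two tight solutions differ only in the edge $e$, then $\alpha_e=0$. If they differ by exchanging $e$ for $e'$, then $\alpha_e=\alpha_{e'}$. A relabeling of the nodes that preserves $\mathbf a$ maps tight solutions to tight solutions. Hence a relation obtained by comparing tight solutions remains true after every such relabeling. This is what we mean by *symmetry*.

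### 2.3 From Forests to Trees

**Lemma 2.1** *If $\mathbf a\mathbf x\le a_0$ defines a facet of $F$ and $a_0>0$, then it defines a facet of $T$.*

**Proof:** Every forest of $F$ extends to a solution of $T$ by joining any one node of each tree to the root. Let $\boldsymbol\alpha$ be level for the face of $T$.

The facet of $F$ spans a hyperplane that misses the origin, so each edge $ij\in E$ lies in some tight forest. Joining its tree to the root at $i$ or at $j$ gives $\alpha_{0i}=\alpha_{0j}$. The all-ones vector is level, and after subtracting a multiple of it we may assume that $\boldsymbol\alpha$ vanishes on the root edges. What remains is level for the facet of $F$, and so is a multiple of $\mathbf a$.

The face of $T$ therefore has codimension at most two in the ambient space. It is proper, because the star at the root is not tight. Since $T$ lies in a hyperplane, the face is a facet. ∎

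All right-hand sides below are positive, so we need only consider $F$ and $PP$.

## 3 Multistar Inequalities

### 3.1 The General Multistar

Fix disjoint sets $N,S\subseteq V$, the *nucleus* and the *satellites*, and put $n=|N|$. Let $P$ be $F$ or $PP$, and set

$$\Delta=K-1\ \text{ if } P=F,\qquad \Delta=2\ \text{ if } P=PP.$$

We use one construction. Suppose that $1\le j\le n$ and that $\ell_1,\dots,\ell_j\in\{0,\dots,\Delta\}$ have sum at most $Kj-n$. Since $j\le n\le\sum_i(K-\ell_i)$, we can partition $N$ into $j$ paths, called *spines*, the $i$th having between $1$ and $K-\ell_i$ nodes. Attach $\ell_i$ nodes from outside $N$, called *leaves*, to the $i$th spine:

- for $F$, attach them all to its last node;
- for $PP$, attach the first to its last node and the second to its first node.

The result is a solution of $P$. Leaves are satellites unless we say otherwise.

**Proposition 3.1** (*Multistars*) *Let $m$ be an integer such that $r=Km-n$ satisfies $0\le r<\Delta m$, and put*

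$$q=\min\{K,\ \Delta(m+1)-r,\ |S|-r\}.$$

*Suppose that*

(i) $2\le q<|S|$;

(ii) *either $N\cup S=V$ or $q<\min\{K,\Delta(m+1)-r\}$;*

(iii) *if $P=PP$, then $K$, $n$ and $q$ are not all equal to $4$.*

*Then*

$$qX(E(N))+X(E(N,S))\le q(n-m)+r \tag{3.1}$$

*defines a facet of $P$.*

**Proof (Validity):** Take a solution and delete its edges outside $E(N)\cup E(N,S)$. While some satellite $w$ has two neighbors $u$ and $v$, replace $uw$ and $wv$ by $uv$. This preserves feasibility and changes the left-hand side by $q-2\ge0$. We may thus assume that every satellite has degree at most one.

Suppose that $j$ trees meet $N$ and that they contain $\ell$ satellites in all. The left-hand side is then $q(n-j)+\ell$. Each of these trees has at most $K$ nodes and at most $\Delta$ satellites, so

$$\ell\le f(j):=\min\{Kj-n,\ \Delta j,\ |S|\}.$$

The function $f$ is concave, with $f(m)=r$ and $f(m+1)=r+q$. Hence $f(j)\le r+q(j-m)$ for every integer $j$, which gives (3.1).

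**(Facet):** From $r<(K-1)m$ we get $m<n$. The construction therefore supplies two tight solutions, one at each end of the chord:

$$L:\ m\text{ spines and }r\text{ leaves};\qquad U:\ m+1\text{ spines and }r+q\text{ leaves}.$$

Every tree of $L$ that meets $N$ has exactly $K$ nodes. In $L$, give the first spine as few leaves as possible, so that $\ell_1<\Delta$. This spine is then a path $u_1\cdots u_k$ with $k=K-\ell_1\ge2$, and all its leaves are attached to $u_k$.

Let $\boldsymbol\alpha$ be level. Symmetry allows us to permute each of $N$, $S$ and $R=V\setminus(N\cup S)$.

*Step 1: $\boldsymbol\alpha$ vanishes outside $E(N)\cup E(N,S)$.* In $L$, all nodes of $R$ and at least $q\ge2$ satellites are isolated. Joining two isolated nodes keeps $L$ tight, so $\boldsymbol\alpha$ vanishes on $E(S\cup R)$. If $R\ne\emptyset$, then by (ii) the construction allows $m+1$ spines with $r+q+1$ leaves. Take one of these leaves from $R$. The solution is tight with or without its edge, so $\boldsymbol\alpha$ vanishes on $E(N,R)$.

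*Step 2: for $u\in N$, the value $\lambda_u=\alpha_{uw}$ does not depend on $w\in S$.* Some tight solution has both a leaf and an isolated satellite: use $L$ if $r>0$, and use $U$ if $r=0$, recalling that $q<|S|$. Swap these two satellites.

*Step 3: $\boldsymbol\alpha$ is constant on $E(N)$, and $\lambda_u$ is constant on $N$.* Swap $u_1$ and $u_2$ in $L$.

Suppose that $k=2$. The swap gives $(K-2)\lambda_{u_1}=(K-2)\lambda_{u_2}$, so $\lambda$ is constant. Moreover, $0<K-2=\ell_1<\Delta$. By the minimality of $\ell_1$, every other spine has $\Delta=K-1$ leaves and is a single node. Thus $u_1u_2$ is the only nucleus edge of $L$, and comparing the relabelings of $L$ shows that $\boldsymbol\alpha$ is constant on $E(N)$.

Suppose that $k\ge3$. The swap gives $\alpha_{u_1u_3}=\alpha_{u_2u_3}$, so $\boldsymbol\alpha$ is constant on $E(N)$. It now suffices to find a tight solution in which a nucleus node $u$ has leaves and another, $v$, has none, since swapping them gives $\lambda_u=\lambda_v$. If $r>0$, use $L$ with $v=u_1$. If $r=0$, use $U$. This can fail only if each of the $n=Km$ nucleus nodes has one of the $q\le K$ leaves. Then $m=1$ and $n=q=K$, and both spines of $U$ have $K/2$ nodes, each with one leaf. Leaves occur only at the ends of a spine, and for $F$ only at one end. So $P=PP$ and $K=4$, which (iii) excludes.

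We have shown that $\boldsymbol\alpha\mathbf x=\mu X(E(N))+\lambda X(E(N,S))$ for constants $\mu$ and $\lambda$. The solution $U$ has one nucleus edge fewer than $L$ and $q$ more leaves. Hence $\mu=q\lambda$, as required. ∎

### 3.2 Large, Small and Intermediate Multistars

Part (a) below is Propositions 5.1 and 5.3 of AHM, with their two residue cases written together. Part (b) is their Propositions 5.2 and 5.4, and part (c) is their Proposition 5.5. All parameters are integers.

**Corollary 3.2**

(a) (*Large multistars*) *Let $n\ge1$, $N\cup S=V$, $m=\lceil n/K\rceil$, $r=Km-n$ and $|S|\ge K+\max\{r,1\}$. Then*

$$KX(E(N))+X(E(N,S))\le(K-1)n \tag{3.2}$$

*defines a facet of $F$ and $T$. It defines a facet of $PP$ if, in addition, $2m+2\ge K+r$ and $(K,n)\ne(4,4)$.*

(b) (*Small multistars*) *Let $n+|S|=aK+b$ with $a\ge1$, $2\le b\le K-1$ and $b<|S|$. Then*

$$bX(E(N))+X(E(N,S))\le b(n-a-1)+|S|$$

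*defines a facet of $F$ and $T$ if $|S|<(K-1)n$, and of $PP$ if $\lfloor|S|/2\rfloor\le a$.*

(c) (*Intermediate multistars*) *Let $N\cup S=V$ and $n=s(K-2)+b-2$, with $3\le b\le K-1$, $|S|\ge2s+2\ge b$ and $|S|\ne b$. Then*

$$bX(E(N))+X(E(N,S))\le b(n-s-1)+2s+2$$

*defines a facet of $PP$.*

**Proof:** We substitute in Proposition 3.1. For $F$, the condition $r<\Delta m$ is equivalent to $m<n$, and it implies $\Delta(m+1)-r\ge K$.

(a) For $F$ with $n\ge2$ we have $m<n$. For $PP$ we have $r\le2m+2-K<2m$. In both cases $q=K$.

There remains $F$ with $n=1$, where (3.2) bounds the degree of one node by $K-1$. A star with $K-1$ leaves is tight and has at least two isolated satellites. Steps 1 and 2, with this star as $L$, account for every edge.

(b) Take $m=a$, so that $r=|S|-b>0$. For $F$, the inequality $aK+b<Kn$ gives $m<n$. For $PP$, the inequality $|S|\le2a+1$ gives $r<2m$ and $2(m+1)-r>b$. In both cases $q=b<\min\{K,\Delta(m+1)-r\}$.

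(c) Take $m=s$, so that $r=2s+2-b$ and $0\le r<2m$. Then $q=2(m+1)-r=b$, and $b<|S|$. ∎

## 4 Ladybug Inequalities

The next result is Propositions 6.1 and 6.2 of AHM.

**Proposition 4.1** (*Ladybugs*) *Let $P$ be $F$ or $PP$, and partition $V$ into $N$, $S$ and a body $B$. Suppose that*

(i) *the head $(N,S)$ satisfies the conditions of Corollary 3.2(a) for $P$ on the node set $N\cup S$;*

(ii) $|B|=cK+d$ *with $c\ge0$ and $2\le d\le K-1$.*

*Then*

$$dX(E(B))+dX(E(B,N))+KX(E(N))+X(E(N,S))\le d(|B|-c-1)+(K-1)n \tag{4.1}$$

*defines a facet of $P$. When $P=F$, it also defines a facet of $T$.*

**Proof (Validity):** Delete from a solution all edges with coefficient zero. Consider a tree with $\nu\ge1$ nucleus nodes, $\beta$ body nodes and $\sigma\le K-\nu-\beta$ satellites. Root it in $N$ and charge each edge to its end farther from the root. Its contribution is at most

$$K(\nu-1)+d\beta+\sigma\le(K-1)\nu+(d-1)\beta.$$

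A tree with $\beta$ nodes that lies inside $B$ contributes $d(\beta-1)$.

If $g$ trees lie inside $B$ and $h$ body nodes lie in other trees, the total is therefore at most $(K-1)n+d|B|-(dg+h)$. Finally, $dg+h\ge d(c+1)$. This is clear if $g>c$, and otherwise $h\ge K(c-g)+d\ge d(c+1-g)$.

**(Facet):** Partition $B$ into $c$ paths with $K$ nodes and one path $Q$ with $d$ nodes. Adding any tight solution of the head gives a tight solution of (4.1). By Corollary 3.2(a), we may subtract a multiple of the coefficient vector of (4.1) from a level vector $\boldsymbol\alpha$ so that $\boldsymbol\alpha$ vanishes on $E(N\cup S)$. We show that then $\boldsymbol\alpha=\mathbf 0$.

Use $L$ for the head. An isolated satellite can be joined to an end of $Q$, so $\boldsymbol\alpha$ vanishes on $E(B,S)$.

Now use $U$ with $\ell_1=\Delta$ for the head, or the star if $n=1$. It has at least $d$ leaves, two of them on the same tree. Delete the edges of $Q$ and put its nodes in the places of $d$ leaves, including those two. The left-hand side changes by $-d(d-1)-d+d^2=0$, so the new solution is tight.

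Let $w$ and $w'$ be two body leaves on the same tree, with $w$ attached to $u\in N$. Exchanging $wu$ for $ww'$ gives $\alpha_{wu}=\alpha_{ww'}$. By symmetry, $\boldsymbol\alpha$ has a single value $\kappa$ on $E(B)\cup E(B,N)$. The replacement above traded $d-1$ such edges for $d$ of them, so $\kappa=0$. ∎

## 5 Simple Clique Clusters

The last result is Proposition 7.1 of AHM. Their proof uses $K\ge3$, although their statement omits it. The restriction is needed. If $K=2$, all cliques have two nodes and some node lies outside the cluster, then (5.1) is strictly weaker than the degree bound at $p$.

**Proposition 5.1** (*Clique clusters*) *Let $C_1,\dots,C_t\subseteq V$, with $t\ge3$, meet pairwise in exactly the node $p$. Write $|C_i|=a_iK+b_i$, and suppose that $2\le b_1\le\dots\le b_t\le K$ and*

(i) $b_1+b_2\ge K+2$;

(ii) $b_1+b_{t-1}+b_t\le2K+2$.

*Then*

$$\sum_{i=1}^tX(E(C_i))\le\sum_{i=1}^t(|C_i|-a_i-2)+1 \tag{5.1}$$

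*defines a facet of $PP$, $F$ and $T$.*

**Proof (Validity):** A solution induces at least $a_i+1$ trees on $C_i$. If it induces exactly that many, the one containing $p$ has at least $b_i$ nodes. By (i), this happens for at most one $i$. Every other $C_i$ thus has at least $a_i+2$ trees, and (5.1) follows.

**(Facet):** Partition each $C_i\setminus\{p\}$ into $a_i$ paths with $K$ nodes and a path $Q_i$ with $b_i-1$ nodes. Joining $p$ to an end of any one $Q_i$ gives a tight solution $Z_i$. Let $\boldsymbol\alpha$ be level.

Comparing the $Z_i$ and using symmetry shows that all cluster edges at $p$ have one coefficient $\lambda$. In $Z_i$ we may replace the paths in $C_i$ by any partition of $C_i$ into $a_i+1$ paths with at most $K$ nodes each. If $|C_i|\ge3$, let one of them begin $p,v,w$. Swapping $p$ and $v$ gives $\alpha_{vw}=\alpha_{pw}=\lambda$. So $\boldsymbol\alpha$ equals $\lambda$ on every $E(C_i)$.

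By (ii), $3b_1\le2K+2<3K$. Hence in $Z_1$ a node outside the cluster can be joined to $p$. In $Z_i$ it can be joined to another outside node, or to an end of $Q_j$ for $j\ne i$. So $\boldsymbol\alpha$ vanishes on all edges at outside nodes.

Finally, let $h\ne j$. By (ii), some third index $i$ satisfies $b_h+b_i+b_j\le2K+2$. In $Z_i$, cut a segment of $K-b_i$ nodes from an end of $Q_h$ and attach it to $p$, doing nothing if $b_i=K$. The solution remains tight, and by (i) the rest of $Q_h$ is nonempty. This rest and $Q_j$ together have $b_h+b_i+b_j-K-2\le K$ nodes, so they can be joined end to end. Thus $\boldsymbol\alpha$ vanishes between $C_h\setminus\{p\}$ and $C_j\setminus\{p\}$. ∎

## 6 Concluding remarks

The three kinds of multistar correspond to the three terms in the definition of $q$. A chord that begins on the capacity line $\ell=Kj-n$ gives a large multistar if it ends on that line. Otherwise it gives a small multistar if it ends on $\ell=|S|$, and an intermediate one if it ends on $\ell=2j$.

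The polygon method of Letchford, Eglese and Lysgaard also yields valid inequalities for general demands. Our facet argument depends on the nodes being interchangeable, so it does not decide which of those inequalities define facets.

## References

Araque G., J. R., L. A. Hall, and T. L. Magnanti. 1990. Capacitated trees, capacitated routing, and associated polyhedra. Working Paper OR 232-90, Operations Research Center, Massachusetts Institute of Technology.

Gouveia, L. 1995. A result on projection for the vehicle routing problem. *European J. Oper. Res.* 85:610–624.

Letchford, A. N., R. W. Eglese, and J. Lysgaard. 2002. Multistars, partial multistars and the capacitated vehicle routing problem. *Math. Programming* 94:21–40.

Letchford, A. N., and J.-J. Salazar-González. 2006. Projection results for vehicle routing. *Math. Programming* 105:251–274.
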